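\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\Ph}{\hat{P}}
\newcommand{\Vh}{\hat{V}}
\newcommand{\Qh}{\hat{Q}}
\newcommand{\Vt}{\tilde{V}}
\newcommand{\Qt}{\tilde{Q}}
\newcommand{\inpi}{\pi^{\mathsf{i}}}
\newcommand{\epsopt}{\epsilon_{\mathrm{opt}}}
\newcommand{\norm}[1]{\|#1\|_\infty}

\title{A Short Proof of the Performance Bound for Reinforcement Learning\\ with Action Grouping via Exponential Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

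\begin{document}
\maketitle

\begin{abstract}
Grouping similar actions makes reinforcement learning cheaper, at some cost in the quality of the learned policy. Li, Ju and Shroff bound this cost by an approximation error plus an estimation error of minimax order. The estimation error is the hard part, and existing analyses of it rely on Bernstein-type inequalities and on the accumulation of variances along trajectories. We give a short proof that needs neither. We insert a Chernoff threshold into one row of the empirical Bellman equation, and deduce that the empirical optimal value obeys the same Chernoff bound as a fixed vector. We then exponentiate the resulting Bellman inequality. Convexity makes it linear, and Hoeffding's lemma gives the optimal power of the horizon. The bound holds at every sample size and has smaller constants than the original in all three of its terms.
\end{abstract}

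\section{Introduction}

The data and computation needed by reinforcement learning (RL) grow with the number of actions, which is very large in applications such as scheduling and recommendation. When many actions behave alike, one can partition them into groups and learn only which group to use. \citet[Theorem 1]{LJS} bound the performance loss of this method when the grouped model is estimated from a generative model and then solved approximately.

Their proof has to overcome two obstacles. First, the optimal value function of the estimated model depends on the samples, so concentration inequalities for a fixed vector do not apply to it. Second, bounding each sampling error by its worst case gives the factor $(1-\gamma)^{-2}$, whereas the correct factor is $(1-\gamma)^{-3/2}$. These obstacles are usually treated with separate tools: absorbing Markov decision processes (MDPs) for the first, and variance estimates for the second. Much of the work lies in making the tools fit together. We therefore ask: \emph{is there one form of concentration under which both obstacles become easy?}

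We show that the Chernoff bound has this property, provided that \emph{the moment generating function is kept exact until the last step}. Our contributions are the following.
\begin{itemize}
\item We show that the Chernoff bound holds for the empirical optimal value function with no loss (Lemma~\ref{lem:chernoff}). The proof compares two fixed points.
\item We obtain the factor $(1-\gamma)^{-3/2}$ from convexity and one use of Hoeffding's lemma (Lemma~\ref{lem:exp}).
\item We deduce the theorem of \citet{LJS}, with its constants $2$, $20$ and $4$ lowered to $1$, $\sqrt2$ and $1$, and without its condition on the sample size. We use the planning hypothesis under which they prove it. Their displayed statement misprints that hypothesis, as Remark~\ref{rem:Q} explains.
\end{itemize}

\section{Related Work}

\paragraph{Planning with a Generative Model}
\citet{AMK} obtained the optimal power of the horizon from Bernstein's inequality and a Bellman equation for the variance. \citet{AKY} extended the policy guarantee to smaller sample sizes by a leave-one-out argument, which makes a state absorbing and takes a union bound over a grid of its possible values. This is the argument that \citet{LJS} adapt. \citet{PW} used leave-one-out arguments for policy evaluation. The restriction on the sample size was removed by \citet{LWCGC} with perturbed rewards, and by \citet{ZC24} without them.

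The closest work, and the simplest earlier analysis known to us, is that of \citet{ZC26}. They dispense with the grid by using the monotonicity of a scalar Bellman residual, and obtain the sharp logarithmic factor at all sample sizes. The order of our sampling term is therefore already known, and our Lemma~\ref{lem:chernoff} is a relative of their monotonicity argument. Section~\ref{sec:main} compares the two proofs.

\paragraph{Exponential Moments in Dynamic Programming}
The operator $v\mapsto\lambda^{-1}\log\bE e^{\lambda v}$ is classical in risk-sensitive control \citep{HM}. \citet{Fei} exponentiate the risk-sensitive Bellman equation to prove regret bounds, and \citet{MT} study the discounted problem with a generative model. \citet{OD} uses cumulant generating functions to build optimistic Bellman equations for Bayesian exploration. We borrow the operator and the change of variables from this literature. Here they serve only in the analysis, and both the objective and the algorithm remain risk-neutral.

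\section{System Model}

\subsection{MDP Preliminaries}
Let $\cM=(\cS,\cA,\bP,R,\gamma)$ be a finite MDP with $S$ states, deterministic rewards $R(s,a)\in[0,1]$ and discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. Policies are stationary and may be randomized. We write $V_\cM^\pi$ for the expected discounted return of a policy $\pi$, and $V_\cM^*$, $Q_\cM^*$ for the optimal value functions. All of these take values in $[0,H]$. We use the Bellman equations freely \citep{Put}.

\subsection{Grouped Actions}
A surjection $g:\cA\to\cG$ divides the actions into $|g|$ groups $\cA_h=g^{-1}(h)$. The spread within groups is measured by
\[
\beta_P^*=1-\min_{s,h}\sum_{s'}\min_{a\in\cA_h}\bP(s'|s,a),
\qquad
\beta_R^*=\max_{s,\;g(a)=g(a')}\bigl(R(s,a)-R(s,a')\bigr).
\]
A lower-level policy, fixed in advance, assigns to each group $h$ a distribution $\inpi(\cdot|h)$ on $\cA_h$. A higher-level policy $\pi$ assigns to each state a distribution on $\cG$. The joint policy $\pi\circ\inpi$ draws a group from $\pi$ and then an action from $\inpi$.

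The grouped MDP $\cM_G=(\cS,\cG,\bP_G,R_G,\gamma)$ is defined by
\[
\bP_G(\cdot|s,h)=\bE_{a\sim\inpi(\cdot|h)}\bP(\cdot|s,a),
\qquad
R_G(s,h)=\bE_{a\sim\inpi(\cdot|h)}R(s,a).
\]
Let $V_G^\pi$ be the value of $\pi$ in $\cM_G$. Running $\pi$ in $\cM_G$ and running $\pi\circ\inpi$ in $\cM$ give the same state transition matrix and the same expected rewards, so
\begin{equation}\label{eq:same}
V_G^\pi=V_\cM^{\pi\circ\inpi}.
\end{equation}

\subsection{Sampling and Planning}
For each pair $(s,h)$ the learner draws $K'\ge1$ next states from $\bP_G(\cdot|s,h)$. All $K=S|g|K'$ draws are independent. As in \citet{LJS}, $R_G$ is observed exactly. Replacing $\bP_G$ by the observed frequencies $\hat\bP_G$ gives the empirical MDP, whose value functions we denote by $\Vh^\pi,\Qh^\pi,\Vh^*,\Qh^*$. A planner run on the empirical MDP returns a higher-level policy $\pi$. We measure its accuracy by the one-step gap
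\[
\Delta(\pi)=\max_s\Bigl(\Vh^*(s)-\sum_h\pi(h|s)\Qh^*(s,h)\Bigr).
\]
Since $\Qh^*\ge\Qh^\pi$, the sum is at least $\Vh^\pi(s)$. Hence
\begin{equation}\label{eq:gap}
\Delta(\pi)\le\norm{\Vh^*-\Vh^\pi}.
\end{equation}

\section{Main Results on Performance Loss}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$. With probability at least $1-\delta$, all higher-level policies $\pi$ simultaneously satisfy
\[
\norm{V_\cM^*-V_\cM^{\pi\circ\inpi}}\le
\underbrace{\frac{\gamma\beta_P^*}{(1-\gamma)^2}+\frac{\beta_R^*}{1-\gamma}}_{\text{approximation error}}
+\underbrace{\gamma\sqrt{\frac{2S|g|\log(2S|g|/\delta)}{K(1-\gamma)^3}}+\frac{\Delta(\pi)}{1-\gamma}}_{\text{estimation error}}.
\]
\end{theorem}

The \emph{approximation error} depends only on the MDP and the grouping. The \emph{estimation error} has a sampling term and a planning term. Because the bound is simultaneous, $\pi$ may depend on the samples in any way. Applying it with $\delta/4$ in place of $\delta$, using \eqref{eq:gap} and enlarging each term, we obtain the original result.

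\begin{corollary}[Theorem 1 of \citealp{LJS}]\label{cor:LJS}
Suppose that the planner's output $\pi_T$ satisfies $\norm{\Vh^*-\Vh^{\pi_T}}\le\epsopt$. Then, with probability greater than $1-\delta$,
\[
\norm{V_\cM^*-V_\cM^{\pi_T\circ\inpi}}\le
2\left(\frac{\gamma\beta_P^*}{(1-\gamma)^2}+\frac{\beta_R^*}{1-\gamma}\right)
+20\gamma\sqrt{\frac{S|g|\log\frac{8S|g|}{\delta(1-\gamma)}}{K(1-\gamma)^3}}+\frac{4\epsopt}{1-\gamma}.
\]
\end{corollary}

The original also assumes $K\ge648\,S|g|H^2\log(8S|g|H/\delta)$, which we do not need.

\begin{remark}\label{rem:Q}\textbf{(The planning hypothesis)}
The displayed theorem of \citet{LJS} has $\norm{\Qh^*-\Qh^{\pi_T}}\le\epsopt$. Their estimation lemma, its proof and their application to value iteration all use $\norm{\Vh^*-\Vh^{\pi_T}}\le\epsopt$, as above. The correction is necessary: Appendix~\ref{app:VI} gives a three-state counterexample to the literal statement. The corollary does hold under a hypothesis on action values, namely that $\pi_T$ is greedy for some table $Q$ with $\norm{\Qh^*-Q}\le\epsopt$. In that case $\Vh^*(s)\le Q(s,\pi_T(s))+\epsopt\le\Qh^*(s,\pi_T(s))+2\epsopt$, so $\Delta(\pi_T)\le2\epsopt$.
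\end{remark}

\paragraph{Comparison with \citet{LJS}}
Their estimation bound uses a crude preliminary bound, a grid of absorbing MDPs, Bernstein's inequality, comparisons between the variances of several value functions, and a total variance lemma. It ends with a self-bounding inequality, which is the source of the condition on $K$. Their approximation bound uses an auxiliary MDP and solves two minimization problems. None of these steps occurs in our proof.

\paragraph{Comparison with \citet{ZC26}}
For a tabular MDP with $A$ actions and $K'$ samples per pair, their Theorem 1 gives the loss $37\sqrt{H^3\log(16SA/\delta)/K'}$ for policies whose empirical suboptimality is at most $H/K'$. The proof rests on two Bernstein-type inequalities. One concerns the true optimal value and its empirical variance. The other concerns the empirical optimal value and its true variance, and the dependence on the samples is handled by bracketing a deviation term between its values at two endpoints. An algebraic error decomposition then turns the variance terms into a performance bound.

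Our proof uses a single one-sided inequality and no variance terms. The Chernoff threshold is nonexpansive, so it can be placed inside the Bellman equation. One auxiliary fixed point per row then suffices, and returning to $\Vh^*$ creates no error term. The same threshold becomes linear after exponentiation, which removes the need to sum variances. Their analysis also gives span-dependent and average-reward bounds, which we do not address.

\section{Proof Sketch and Tightness}

\paragraph{Proof Sketch}
The complete proof is in Appendix~\ref{app:proof}. Let $\pi_0$ select, in each state, the group of an optimal action. It loses at most $\beta_R^*+\gamma\beta_P^*H$ per step, which gives the approximation error.

For the estimation error we show that $\Vh^*$ is not much larger than $V_G^\pi$. Let $\ell=\log(2S|g|/\delta)$. With high probability, each empirical mean of $\Vh^*$ is at most the corresponding true value of $\lambda^{-1}\log\bE e^{\lambda\Vh^*}$, plus $\ell/(\lambda K')$. The additive term is paid at every step and costs $\gamma H\ell/(\lambda K')$. Replacing exponential means by ordinary means costs $\gamma\lambda H^2/8$, and convexity shows that this is paid \emph{only once}. Balancing the two costs gives the rate $\gamma\sqrt{H^3\ell/K'}$. The same statement, applied to $\pi_0$ with rewards $1-R_G$, shows that $\Vh^*$ is not much smaller than $V_G^{\pi_0}$.

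\paragraph{Tightness}
The two-state example of \citet{LJS} has loss $(\beta_R^*+\gamma\beta_P^*H)/(1-\gamma+\gamma\beta_P^*)$. The ratio of this loss to our approximation error tends to $1$ as $\beta_P^*\to0$, so the constant $1$ cannot be lowered. For singleton groups and $\gamma\ge1/2$, the order of the sampling term matches the lower bound of \citet{ZC26} for nonadaptive sampling. We do not claim that $\sqrt2$ is the best constant.

\section{Conclusion and Discussion}
The performance bound for action grouping follows from a comparison of fixed points, the convexity of the exponential, and Hoeffding's lemma. The estimation argument makes no use of the grouping, so with singleton groups it is also a short proof of the minimax rate for tabular model-based planning. It uses one parameter $\lambda$ for all rows and sees only the range of the rewards. We leave open whether instance-dependent bounds have an equally short proof.

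\appendix

\section{Additional Notation}

Inequalities, exponentials, logarithms and the addition of a scalar act on vectors entrywise. For a pair $z=(s,h)$, let $P_z$ and $\Ph_z$ be the row vectors $\bP_G(\cdot|z)$ and $\hat\bP_G(\cdot|z)$. A higher-level policy $\pi$ has the transition matrix $P_\pi$ with rows $\sum_h\pi(h|s)P_{s,h}$, and the reward vector $R_\pi(s)=\sum_h\pi(h|s)R_G(s,h)$. The matrix $(I-\gamma P_\pi)^{-1}=\sum_{t\ge0}\gamma^tP_\pi^t$ is nonnegative, has row sums $H$, and maps $R_\pi$ to $V_G^\pi$.

For a parameter $\lambda>0$ and $v\in\mathbb{R}^{\cS}$, define
\[
L_z(v)=\frac1\lambda\log\bigl(P_ze^{\lambda v}\bigr).
\]
This map is monotone and satisfies $L_z(v+c)=L_z(v)+c$ for scalars $c$. Hence $|L_z(v)-L_z(w)|\le\norm{v-w}$.

We use Hoeffding's lemma \citep{Hoe} in the following form: a random variable $X$ with values in $[0,H]$ satisfies
\begin{equation}\label{eq:hoeffding}
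\frac1\lambda\log\bE e^{\lambda X}\le\bE X+\frac{\lambda H^2}{8}.
\end{equation}

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

Choose $a^*(s)\in\arg\max_aQ_\cM^*(s,a)$ and let $\pi_0(s)=g(a^*(s))$. This policy does not depend on the samples. Put
\[
\ell=\log\frac{2S|g|}{\delta},\qquad\alpha=\gamma\sqrt{\frac{H^3\ell}{2K'}}.
\]

\begin{lemma}[Approximation Error]\label{lem:approx}
$V_\cM^*\le V_G^{\pi_0}+\beta_R^*H+\gamma\beta_P^*H^2$.
\end{lemma}

\begin{lemma}[Estimation Error]\label{lem:est}
With probability at least $1-\delta$, every higher-level policy $\pi$ satisfies $V_G^{\pi_0}\le V_G^\pi+2\alpha+H\Delta(\pi)$.
\end{lemma}

By \eqref{eq:same} and the two lemmas,
\[
0\le V_\cM^*-V_\cM^{\pi\circ\inpi}\le\beta_R^*H+\gamma\beta_P^*H^2+2\alpha+H\Delta(\pi).
\]
Since $K'=K/(S|g|)$, this is Theorem~\ref{thm:main}.

\subsection{Approximation Error: Proof of Lemma \ref{lem:approx}}

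\begin{proof}
We use the standard argument that sums one-step losses \citep[cf.][]{SY}. Fix $s$, write $a^*=a^*(s)$ and $h=\pi_0(s)$, and let $\mu(s')=\min_{a\in\cA_h}\bP(s'|s,a)$. The vector $\bP(\cdot|s,a^*)-\mu$ is nonnegative and has total mass at most $\beta_P^*$. Since $0\le V_\cM^*\le H$, every $a\in\cA_h$ satisfies
\[
\bP(\cdot|s,a^*)V_\cM^*\le\mu V_\cM^*+\beta_P^*H\le\bP(\cdot|s,a)V_\cM^*+\beta_P^*H.
\]
Also $R(s,a^*)\le R(s,a)+\beta_R^*$. Insert both bounds into $V_\cM^*(s)=R(s,a^*)+\gamma\bP(\cdot|s,a^*)V_\cM^*$ and average over $a\sim\inpi(\cdot|h)$. This gives
\[
(I-\gamma P_{\pi_0})V_\cM^*\le R_{\pi_0}+\beta_R^*+\gamma\beta_P^*H.
\]
Multiplying by $(I-\gamma P_{\pi_0})^{-1}$ proves the lemma.
\end{proof}

\subsection{Estimation Error: Proof of Lemma \ref{lem:est}}

The next two lemmas use only that $\cM_G$ is a finite MDP with rewards in $[0,1]$. Both hold for every fixed $\lambda>0$.

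\begin{lemma}[Chernoff Bound for the Empirical Optimal Value]\label{lem:chernoff}
For every pair $z$ and every $b>0$,
\[
\Pr\bigl\{\Ph_z\Vh^*>L_z(\Vh^*)+b\bigr\}\le e^{-\lambda K'b}.
\]
\end{lemma}

\begin{proof}
Change row $z$ of the empirical Bellman equation, and let $\Qt$ solve
\[
\Qt(z)=R_G(z)+\gamma\bigl(L_z(\Vt)+b\bigr),\qquad
\Qt(y)=R_G(y)+\gamma\Ph_y\Vt\quad(y\ne z),
\]
where $\Vt(s)=\max_h\Qt(s,h)$. The right-hand sides form a $\gamma$-contraction in the sup norm, so there is a unique solution. It does not depend on the samples drawn at $z$. Conditionally on all other samples, we therefore have
\[
\bE\,e^{\lambda K'\Ph_z\Vt}=\bigl(P_ze^{\lambda\Vt}\bigr)^{K'}=e^{\lambda K'L_z(\Vt)}.
\]
By Markov's inequality, the event
\begin{equation}\label{eq:event}
\Ph_z\Vt>L_z(\Vt)+b
\end{equation}
has probability at most $e^{-\lambda K'b}$.

It remains to show that $\Ph_z\Vh^*>L_z(\Vh^*)+b$ implies \eqref{eq:event}. Assume the former, and put $D=\Qh^*-\Qt$ and $d=\norm{D}$, so that $\norm{\Vh^*-\Vt}\le d$. Then $|D(y)|\le\gamma d$ for $y\ne z$, while
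\[
D(z)=\gamma\bigl(\Ph_z\Vh^*-L_z(\Vt)-b\bigr)>\gamma\bigl(L_z(\Vh^*)-L_z(\Vt)\bigr)\ge-\gamma d.
\]
The strict inequality excludes $d=0$. So $|D|$ can attain its maximum $d$ only at $z$, and $D(z)>-\gamma d$ forces $D(z)=d$. Consequently
\[
\gamma\bigl(\Ph_z\Vt-L_z(\Vt)-b\bigr)=D(z)-\gamma\Ph_z(\Vh^*-\Vt)\ge d-\gamma d>0,
\]
which is \eqref{eq:event}.
\end{proof}

\begin{lemma}[Exponentiated Bellman Inequality]\label{lem:exp}
Suppose that a policy $\pi$, a vector $v\in\mathbb{R}^\cS$ and a scalar $c$ satisfy
\[
v(s)\le c+\sum_h\pi(h|s)\bigl(R_G(s,h)+\gamma L_{s,h}(v)\bigr)\qquad\text{for all }s.
\]
Then $v\le V_G^\pi+cH+\gamma\lambda H^2/8$.
\end{lemma}

\begin{proof}
Since $cH=c+\gamma cH$, replacing $v$ by $v-cH$ reduces the claim to the case $c=0$. By concavity of the logarithm,
\begin{equation}\label{eq:sub}
v\le R_\pi+\frac\gamma\lambda\log\bigl(P_\pi e^{\lambda v}\bigr).
\end{equation}
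Write $R_\pi=(1-\gamma)HR_\pi$, so that the right-hand side is an average with weights $1-\gamma$ and $\gamma$. Convexity of $x\mapsto e^{\lambda x}$ gives
\[
e^{\lambda v}\le(1-\gamma)e^{\lambda HR_\pi}+\gamma P_\pi e^{\lambda v}.
\]
This inequality is linear in $e^{\lambda v}$. It yields $e^{\lambda v}\le We^{\lambda HR_\pi}$, where $W=(1-\gamma)(I-\gamma P_\pi)^{-1}$. Each row of $P_\pi W$ is a probability distribution, $HR_\pi$ has entries in $[0,H]$, and $W(HR_\pi)=V_G^\pi$. Hence
\[
\frac1\lambda\log\bigl(P_\pi e^{\lambda v}\bigr)
\le\frac1\lambda\log\bigl(P_\pi We^{\lambda HR_\pi}\bigr)
\le P_\pi V_G^\pi+\frac{\lambda H^2}{8}\qquad\text{(by \eqref{eq:hoeffding})}.
\]
Substitute this into \eqref{eq:sub} and use $R_\pi+\gamma P_\pi V_G^\pi=V_G^\pi$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:est}]
Take $\lambda=\sqrt{8\ell/(K'H)}$ and $b=\ell/(\lambda K')$. Then $\gamma bH=\gamma\lambda H^2/8=\alpha/2$.

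(Step 1) Apply Lemma~\ref{lem:chernoff} to every pair. Outside an event of probability at most $S|g|e^{-\ell}=\delta/2$,
\[
\Qh^*(z)=R_G(z)+\gamma\Ph_z\Vh^*\le R_G(z)+\gamma L_z(\Vh^*)+\gamma b\qquad\text{for all }z.
\]
By definition, $\Vh^*(s)\le\Delta(\pi)+\sum_h\pi(h|s)\Qh^*(s,h)$. Lemma~\ref{lem:exp} is deterministic, so we may apply it with $v=\Vh^*$ and $c=\Delta(\pi)+\gamma b$. We obtain
\begin{equation}\label{eq:upper}
\Vh^*\le V_G^\pi+\alpha+H\Delta(\pi)\qquad\text{for all }\pi.
\end{equation}

(Step 2) Consider the MDP with one action in each state $s$, with transition row $P_{s,\pi_0(s)}$ and reward $1-R_{\pi_0}(s)$, estimated from the samples at the pairs $(s,\pi_0(s))$. Its only policy has true value $H-V_G^{\pi_0}$, empirical value $H-\Vh^{\pi_0}$ and gap zero. It has $S\le S|g|$ pairs, so Step~1 applies to it with the same $\lambda$ and $b$. Outside an event of probability at most $\delta/2$, we get $H-\Vh^{\pi_0}\le H-V_G^{\pi_0}+\alpha$, and therefore
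\begin{equation}\label{eq:lower}
V_G^{\pi_0}\le\Vh^{\pi_0}+\alpha\le\Vh^*+\alpha.
\end{equation}
Combining \eqref{eq:upper} and \eqref{eq:lower} proves the lemma.
\end{proof}

\section{Performance Loss with Value Iteration}\label{app:VI}

This appendix is not used in the proof of Theorem~\ref{thm:main}. Let $\Qh^T$ be the result of applying the empirical Bellman optimality operator $T\ge1$ times to $\Qh^0=0$, and let $\pi_T$ be greedy for $\Qh^T$.

\begin{corollary}
For $\pi=\pi_T$, the planning term in Theorem~\ref{thm:main} is at most $\gamma^T/(1-\gamma)^2$.
\end{corollary}

\begin{proof}
The Bellman operator is a monotone $\gamma$-contraction and $0\le\Qh^*\le H$, so $0\le\Qh^*-\Qh^T\le\gamma^TH$. Thus
\[
\Vh^*(s)\le\Qh^T(s,\pi_T(s))+\gamma^TH\le\Qh^*(s,\pi_T(s))+\gamma^TH,
\]
that is, $\Delta(\pi_T)\le\gamma^TH$.
\end{proof}

The corresponding term in \citet[Corollary 1]{LJS} is $8\gamma^T/(1-\gamma)^3$.

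\paragraph{Example for Remark \ref{rem:Q}}
Fix $T\ge1$ and $\gamma=1/2$. Take three states $x,u,w$ and two actions, each in its own group, so that $\beta_P^*=\beta_R^*=0$. Under both actions, $u$ is absorbing with reward $1$ and $w$ is absorbing with reward $0$. At $x$, the first action pays $0$ and leads to $u$, and the second pays $1-2^{-T}$ and leads to $w$. Transitions are deterministic, so the empirical MDP equals the true one.

The two entries of $\Qh^T$ at $x$ are $1-2^{1-T}$ and $1-2^{-T}$. Hence $\pi_T$ takes the second action, and it loses $2^{-T}$ because $V_\cM^*(x)=1$. However, no transition enters $x$, so $\Qh^{\pi_T}=\Qh^*$. Under the hypothesis $\norm{\Qh^*-\Qh^{\pi_T}}\le\epsopt$ one could thus take $\epsopt=0$, and the claimed bound would tend to $0$ as $K\to\infty$ while the loss stays equal to $2^{-T}$.

\end{document}
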